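# On the robustness implied by conditional chance constraints in linear stochastic MPC: Converse theorems and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control (MPC) schemes that guarantee chance constraints conditioned on the past rely on robust arguments. We ask whether any causal controller, possibly nonlinear or randomized, can avoid this. We study linear systems with bounded i.i.d. disturbances, hard convex input constraints, and a convex state constraint that may be violated with probability $\varepsilon$, given the history $M$ steps earlier. The answer is governed by $\kappa=\varepsilon M^M/(M-1)^{M-1}$. If $\kappa<1$, every feasible initial state lies in a robust control invariant set for each half-space depth region of the disturbance with level above $\kappa^{1/M}$. No smaller level works for all systems and distributions. If $\kappa>1$, there are systems on which the chance constraints can be met although every trajectory violates the state constraint. For a fixed distribution and small $\kappa$, feasibility also yields a robust controller for all disturbance sequences whose Cramér cost over $M$ steps is at most $\ln(1/\kappa)$, up to a scaling factor. This factor tends to one as $\kappa\to0$, uniformly in the system and in $M$, and the induced disturbance set is asymptotically the largest possible.

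## I. Introduction

Chance constraints are used in MPC to avoid designing for the worst case. How much of the worst case they remove depends on the information on which the probability is conditioned.

*Conditioning in stochastic MPC (SMPC):* Köhler, Geuss and Zeilinger [1] showed that two established SMPC frameworks differ in exactly this respect. Robust-stochastic MPC (RS-MPC) [2] conditions on the previous time step, while indirect feedback SMPC (IF-SMPC) [3] conditions on the initial state. The multi-step scheme (MS-SMPC) of [1] lies in between: recent disturbances enter the constraint tightening through a quantile, and older ones through their worst case.

These are sufficient constructions based on a fixed linear tube controller. They leave open whether the robust part is due to the design or to the specification. The distinction matters, because a nonlinear controller can use a permitted violation to discard the effect of all earlier disturbances.

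*Relations between stochastic and robust constraints:* For one-step conditioning, robust control invariant sets are used in [4], [5] to obtain recursive feasibility with little conservatism. Online optimization of affine policies is treated in [6], and probabilistic and robust invariant sets of linear systems are related in [7]. The closest converse result known to us is [8], where a set that is invariant with positive probability over the *entire infinite horizon* is shown to contain a robust control invariant set. This does not cover chance constraints at individual times, which allow infinitely many violations almost surely. For affine decisions, robustness against a sublevel set of the Cramér function is known to be *sufficient* for a half-space chance constraint [9], [10].

*Contribution:* We prove converse theorems for all causal controllers of linear systems with bounded i.i.d. disturbances and convex constraints. For a conditioning lag $M$ and a violation probability $\varepsilon$, define

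$$\kappa:=\varepsilon\,\frac{M^M}{(M-1)^{M-1}}\in[M\varepsilon,\;eM\varepsilon).\tag{1}$$

1. For $\kappa<1$, feasibility implies robust invariance for the depth regions above level $\kappa^{1/M}$ (Theorem 1). This level is optimal among bounds valid for all systems and distributions. For $\kappa>1$, feasibility does not even imply that one trajectory satisfies the constraints (Theorem 2).
2. For a fixed distribution and sufficiently small $\kappa$, robustness against a slightly shrunken Cramér budget $\ln(1/\kappa)$ on a sliding window is *necessary* (Theorem 3). As $\kappa\to0$, this identifies the largest disturbance set against which all feasible systems are robust, including the constant (Corollary 1). This is the main result.
3. For uniform disturbances on a symmetric convex set, suppose that robust control fails by a relative margin $\Delta$. A fixed lag then requires a risk that is at least polynomial in $\Delta$. Without conditioning, the risk can be as small as $\Delta^{\Theta(1/\Delta)}$, and for stable systems it cannot be smaller (Theorem 4).

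The constant in (1) is known from the Lovász local lemma and from finitely dependent processes [11], [12]. Our weighted risk sum is modeled on the weight function of Miller [13], and our random schedule is Shearer's extremal construction [11]. Winning strategies for combinatorial games were derived from the local lemma in [14]. The main new tool is a causal reweighting of the closed loop that removes all violations while prescribing the mean of every disturbance.

*Outline:* Section II states the problem and Section III derives a barrier function from the chance constraints. Section IV establishes the threshold and Section V the distribution-dependent converse. Section VI compares conditional with unconditional constraints, and Section VII concludes. The longer proofs are in the appendix.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\mathbf 1_E$ for the indicator of $E$, $\|\cdot\|$ for the Euclidean norm, and $\overline{\mathrm{conv}}$ for the closed convex hull. We use $0^0=1$ and $0\cdot\infty=0$.

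## II. Problem setup

The system is

$$x(k+1)=Ax(k)+Bu(k)+Dw(k),\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

The disturbances $w(k)\in\mathbb R^q$ are i.i.d. with law $\mu$, which has bounded support, zero mean, and covariance $\Sigma\succ0$. The convex hull of the support is $\mathcal W$. The input set $\mathcal U$ is compact and convex, and the state constraint set $\mathcal X$ is closed and convex. We call $(A,B,D,\mathcal X,\mathcal U)$ a *plant*.

Let $\mathcal F_k$ be generated by $u(j),w(j)$, $j<k$, and let it be trivial for $k\le0$. A *controller* is any process $u(k)\in\mathcal U$ such that $w(k)$ is independent of $\mathcal G_k:=\sigma(\mathcal F_k,u(k))$. This allows nonlinear feedback, memory, and randomization.

**Definition 1.** Let $M\ge1$ and $\varepsilon\in(0,1)$. The state $x_0$ is *$(M,\varepsilon)$-feasible* if some controller ensures

$$\Pr[x(k)\notin\mathcal X\mid\mathcal F_{k-M}]\le\varepsilon\quad\text{almost surely, for all }k\ge0.\tag{3}$$

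For $M=\infty$, the probability is unconditional. Unless stated otherwise, $M$ is finite.

**Definition 2.** A set $\Omega\subseteq\mathcal X$ is *robust control invariant* (RCI) for $\mathcal V\subseteq\mathbb R^q$ if each $x\in\Omega$ admits $u\in\mathcal U$ with $Ax+Bu+D\mathcal V\subseteq\Omega$. The union of these sets is denoted by $\mathcal C(\mathcal V)$.

A set of disturbance sequences is *rejectable from $x_0$* if a deterministic law $u(k)=\pi_k(v(0),\dots,v(k-1))\in\mathcal U$ keeps the state in $\mathcal X$ at all times, for every sequence $v$ in the set.

For nonempty $\mathcal V$, the set of all $\mathcal V$-valued sequences is rejectable from $x_0$ if and only if $x_0\in\mathcal C(\mathcal V)$. Robust control shows that the states in $\mathcal C(\mathcal W)$ are feasible for all $M$ and $\varepsilon$. We are interested in the opposite direction.

**Remark 1.** (Existing schemes) Individual half-space chance constraints with levels $p_j$ imply (3) for their intersection, with $\varepsilon=\sum_j(1-p_j)$. For $x_0\in\mathcal X$, the guarantee of RS-MPC corresponds to $M=1$ and that of IF-SMPC to $M=\infty$. MS-SMPC with reset period $M'$ conditions on a time at most $2M'-1$ steps back, so its guarantee implies (3) with $M=2M'-1$.

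## III. Preliminaries - a barrier function

We first replace the controller by a function of the state. The result is a stochastic barrier function in the sense of Kushner [15]. Converse results of this type for reach-avoid specifications can be found in [16].

**Proposition 1.** *Let $x_0$ be $(M,\varepsilon)$-feasible, $\zeta\in(0,1)$, and $c:=\varepsilon\zeta^{1-M}$. There is a lower semicontinuous $V:\mathbb R^n\to[0,\infty]$ with $V\ge1$ outside $\mathcal X$ and $V(x_0)<c/(1-\zeta)$, such that each $x$ admits $u\in\mathcal U$ with*

$$\mathbb E[V(Ax+Bu+Dw)]\le\zeta V(x)+c.\tag{4}$$

*Proof.* For a controller satisfying (3), define

$$r_k:=\sum_{i=0}^{M-1}\zeta^{-i}\Pr[x(k+i)\notin\mathcal X\mid\mathcal F_k].$$

Then $r_k\ge1$ if $x(k)\notin\mathcal X$, and $r_0\le\varepsilon\sum_{i<M}\zeta^{-i}<c/(1-\zeta)$. The tower property and (3) give $\mathbb E[r_{k+1}\mid\mathcal F_k]\le\zeta r_k+c$.

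Let $V_0$ be the indicator of the complement of $\mathcal X$, and

$$V_{j+1}(x):=\max\Big\{V_0(x),\ \zeta^{-1}\Big(\min_{u\in\mathcal U}\mathbb E[V_j(Ax+Bu+Dw)]-c\Big)\Big\}.$$

These functions are nondecreasing in $j$. They are lower semicontinuous by Fatou's lemma and compactness of $\mathcal U$. By induction on $j$, we have $V_j(x(k))\le r_k$ almost surely for all $k$, because the minimum at $x(k)$ is at most $\mathbb E[V_j(x(k+1))\mid\mathcal F_k]\le\zeta r_k+c$.

Set $V:=\sup_jV_j$, so that $V(x_0)\le r_0$. For fixed $x$, the sets $\{u\in\mathcal U:\mathbb E[V_j(Ax+Bu+Dw)]\le\zeta V(x)+c\}$ are nonempty, compact, and nested. Any $u$ in their intersection satisfies (4) by monotone convergence. ∎

## IV. Analysis of the threshold

### A. Explicit converse

We use two families of reduced disturbance sets, indexed by $\delta\in(0,1]$.

- The *depth region* $\mathcal W_\delta$ consists of all $v$ such that every closed half-space containing $v$ has probability at least $\delta$ [17]. For scalar disturbances, it is the interval between two quantiles.
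- Let $\mu_v$ be the minimum of the laws of $w$ and $2v-w$. The *overlap region* $\mathcal O_\delta$ consists of all $v$ for which $\mu_v$ has mass at least $\delta$.

**Theorem 1.** *Let $x_0$ be $(M,\varepsilon)$-feasible and $\delta\in(0,1]$.*

*(a) If $\delta^M>\kappa$, then $x_0\in\mathcal C(\mathcal W_\delta)$. Moreover, there is a set $\mathcal S$ with $x_0\in\mathcal S\subseteq\mathcal X$ such that each $x\in\mathcal S$ admits $u\in\mathcal U$ with $\Pr[Ax+Bu+Dw\notin\mathcal S]<\delta$.*

*(b) If $\delta^M>2\kappa$, then $x_0\in\mathcal C(\mathcal O_\delta)$.*

*Proof.* Let $j=1$ in case (a) and $j=2$ in case (b). Set $\delta_0:=(j\kappa)^{1/M}<\delta$ and apply Proposition 1 with $\zeta:=\delta-\delta_0/M$. Since $\zeta>\delta_0(M-1)/M$, definition (1) gives $jc\le\delta_0/M$. Hence

$$\zeta+jc\le\delta\le1,\qquad jV(x_0)<1.$$

**Case a):** Let $\mathcal S:=\{V<1\}$. For $x\in\mathcal S$ and $u$ from (4), Markov's inequality shows that the set $E:=\{w:Ax+Bu+Dw\in\mathcal S\}$ has probability larger than $1-\delta$. A point outside $\overline{\mathrm{conv}}\,E$ lies in a closed half-space disjoint from $E$, and so it is not in $\mathcal W_\delta$. Therefore

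$$Ax+Bu+D\mathcal W_\delta\subseteq\overline{\mathrm{conv}}\,\mathcal S.$$

By linearity, and since $\mathcal U$ is convex and compact, such an input also exists for convex combinations of points in $\mathcal S$ and for their limits. Thus $\overline{\mathrm{conv}}\,\mathcal S\subseteq\mathcal X$ is RCI.

**Case b):** Let $\Omega:=\{(x+x')/2:V(x)+V(x')<1\}$, so that $x_0\in\Omega\subseteq\mathcal X$. For such a pair, take $u,u'$ from (4), and let $v\in\mathcal O_\delta$. The measure $\mu_v$ is dominated by $\mu$ and invariant under $w\mapsto2v-w$. Hence

$$\int\big[V(Ax+Bu+Dw)+V(Ax'+Bu'+D(2v-w))\big]\,d\mu_v(w)<\zeta+2c\le\delta.$$

As $\mu_v$ has mass at least $\delta$, the integrand is below one for some $w$. The midpoint of the two corresponding successors is $A\frac{x+x'}2+B\frac{u+u'}2+Dv$, which therefore lies in $\Omega$. ∎

With $\delta=1$, part (a) shows that for $\kappa<1$ some trajectory from $x_0$, with disturbances in $\mathcal W$, stays in $\mathcal X$ forever.

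Depth regions can be empty for large $\delta$, and part (b) is then useful. Suppose that $\mu$ is uniform on $\mathcal W=-\mathcal W$ and $v\in\theta\mathcal W$ with $\theta\in[0,1)$. Both $\mathcal W$ and $2v-\mathcal W$ contain $v+(1-\theta)\mathcal W$, so $\mu_v$ has mass at least $(1-\theta)^q$. Thus every $(M,\varepsilon)$-feasible state satisfies

$$x_0\in\mathcal C(\theta\mathcal W)\quad\text{for all }0\le\theta<1-(2\kappa)^{1/(qM)}.\tag{5}$$

### B. Sharpness

**Theorem 2.**

*(a) If $\delta\in(0,1)$ and $\delta^M<\kappa$, there are a distribution $\mu$ and a plant with an $(M,\varepsilon)$-feasible state and $\mathcal C(\mathcal W_\delta)=\emptyset$.*

*(b) If $\kappa>1$, then for every $\mu$ there is a plant with an $(M,\varepsilon)$-feasible state on which no trajectory with $u(k)\in\mathcal U$, $w(k)\in\mathcal W$ stays in $\mathcal X$ forever.*

*Both plants have two states, one input, a nilpotent matrix $A$, and a single half-space state constraint.*

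The controllers use a random schedule that has bounded gaps but cannot be predicted well $M$ steps ahead.

**Lemma 1.** (adapted from [11], [12]) *Let $a>a_M:=(M-1)^{M-1}/M^M$. There are an integer $\bar\tau$ and a random set $\mathcal T\subseteq\{M,M+1,\dots\}$ that meets every $\bar\tau$ consecutive positive integers and satisfies*

$$\Pr[k\in\mathcal T\mid\mathcal T\cap\mathbb I_{[0,k-M]}]\le a\quad\text{for all }k.$$

*Proof.* Let $Z_k:=1$ for $k<M$ and $Z_k:=\max\{0,Z_{k-1}-aZ_{k-M}\}$ for $k\ge M$. Suppose that all $Z_k$ are positive. The ratios $z_k:=Z_k/Z_{k-1}\in(0,1]$ then satisfy

$$a=(1-z_k)z_{k-1}\cdots z_{k-M+1},\qquad k\ge M.$$

Multiplying over $k\in\mathbb I_{[M,T]}$ and using $(1-z)z^{M-1}\le a_M$ gives $a^{T-M+1}\le a_M^{T-2M+2}$, which fails for large $T$. Hence $Z_{\bar\tau}=0$ for some $\bar\tau$.

Define $\tau\in\mathbb I_{[M,\bar\tau]}$ by $\Pr[\tau>k]=Z_k$, and let $\mathcal T$ be the set of partial sums of independent copies of $\tau$. For $k\ge M$, let $t$ be the last point of $\mathcal T\cup\{0\}$ up to time $k-M$. Since all gaps are at least $M$, we have $k\in\mathcal T$ exactly if the gap after $t$ equals $k-t$. This has conditional probability $(Z_{k-t-1}-Z_{k-t})/Z_{k-t-M}\le a$. ∎

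*Proof of Theorem 2.* Let $\xi$ be the first component of $w$, with extreme values $\xi_{\min},\xi_{\max}$ on $\mathcal W$. Consider the storage system

$$x_1^+=u+\xi,\qquad x_2^+=x_1-u+\xi,\qquad |u|\le H,\qquad \mathcal X=\{x:x_2\le b\}.\tag{6}$$

Here $u$ is the stored amount and $x_2$ is the discharge. For $k\ge1$,

$$x_2(k+1)=u(k-1)-u(k)+\xi(k-1)+\xi(k).$$

Thus, for any admissible input, the time average of $x_2$ is asymptotically twice that of $\xi$.

Let $b_0:=b-\xi_{\max}$ and $x_0:=(b_0,b)$. At certain *release times* we apply $u(k)=0$. At all other times we apply $u(k)=\max\{0,x_1(k)-b_0\}$, which means $u(0)=0$ and

$$u(k)=\max\{0,\ u(k-1)+\xi(k-1)-b_0\}.\tag{7}$$

A violation at time $k+1$ is possible only if $k$ is a release time. The schedules below are independent of the disturbances.

**Case a):** Let $w=1$ with probability $\delta$ and $w=-\delta/(1-\delta)$ otherwise. Take $\mathcal T$ from Lemma 1 with $a=\varepsilon\delta^{-M}>a_M$. Set $N:=\bar\tau+M$, $b_0:=N/(N+1)$, $b:=b_0+1$, and $H:=1$. Since $1\in\mathcal W_\delta$ and $b<2$, we have $\mathcal C(\mathcal W_\delta)=\emptyset$.

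Release at those $k\in\mathcal T$ for which $w(k-M+1)=\dots=w(k-1)=1$. We show $u(k)\le b_0$ by induction. Any $N$ consecutive positive times contain a time $j$ that is a release time or has $w(j-1)<0$. In both cases $u(j)=0$, provided that $u(j-1)\le b_0$. By (7), the input grows by at most $1-b_0$ per step. Hence $u(k)\le N(1-b_0)=b_0\le H$.

At a release time with $w(k)<0$, it follows that $x_2(k+1)\le b_0+1=b$. A violation at time $k+1$ therefore requires $k\in\mathcal T$ and $w(k-M+1)=\dots=w(k)=1$. The history $\mathcal F_{k+1-M}$ is determined by the schedule and the disturbances up to time $k-M$. The conditional violation probability is thus at most $a\delta^M=\varepsilon$.

**Case b):** Choose $b<2\xi_{\min}$, so that no trajectory stays in $\mathcal X$. Take $\mathcal T$ with $a=\varepsilon>a_M$ and release at all $k\in\mathcal T$. Then (3) holds, and the input is admissible for $H=\bar\tau(\xi_{\max}-b_0)$. ∎

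For every distribution, $\kappa=1$ thus separates two regimes. Below it, a controller must be able to operate indefinitely without a violation. Above it, a controller can rely on being allowed a violation within a bounded time.

## V. Distribution-dependent converse

For fixed $\kappa<1/2$, the set in (5) shrinks like $1/M$. We now show that, for small $\kappa$, the correct order is $1/\sqrt M$, and we determine the asymptotic constant.

### A. Conceptual idea

A weighted average of closed-loop trajectories is again a trajectory of (2). If all trajectories with positive weight satisfy the constraints, so does the average. We can therefore reject a sequence $v$ by choosing weights that vanish on violating trajectories and give $w(k)$ the mean $v(k)$.

Shifting the mean to $v(k)$ makes rare events more likely, by a factor governed by the Cramér function

$$I(v):=\sup_\lambda\{\lambda^\top v-\Lambda(\lambda)\},\qquad\Lambda(\lambda):=\ln\mathbb E[e^{\lambda^\top w}].$$

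By (3), only the last $M$ shifts matter for the risk at a given time. This suggests the budgeted sets

$$\mathcal D_M(\rho):=\Big\{v(\cdot):\ \sum_{k=t}^{t+M-1}I(v(k))\le\rho\ \text{ for all }t\ge0\Big\}.$$

There are two difficulties. The weights must be chosen without knowledge of future values of $v$. In addition, removing the violating trajectories biases the mean, and this bias can be much larger than $v(k)$. We handle both with a potential that decreases in proportion to the squared bias, by enough to pay for its correction.

### B. Main result

**Theorem 3.** *Fix the distribution $\mu$.*

*(a) For each $\eta\in(0,1)$ there is $\kappa_0\in(0,1)$, depending only on $\mu$ and $\eta$, with the following property. For every plant and all $M,\varepsilon$ with $\kappa\le\kappa_0$, the set*

$$(1-\eta)\,\mathcal D_M\big(\ln(1/\kappa)\big)$$

*is rejectable from every $(M,\varepsilon)$-feasible state.*

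*(b) Let $M,\varepsilon$ be arbitrary. Suppose that a sequence $v$ satisfies, for some $t\ge0$ and $N\in\mathbb I_{[1,M]}$,*

$$\sum_{k=t}^{t+N-1}I(v(k))>\ln\frac1{\varepsilon\max\{1,M-N\}}.\tag{8}$$

*Then there is a plant with an $(M,\varepsilon)$-feasible state from which $\{v\}$ is not rejectable.*

The proof is given in Appendices A and B. For disturbance sets that do not change over time, the two parts match.

**Corollary 1.** *Let $\mathcal B:=\{v:I(v)\le\ln(1/\kappa)/M\}$. For each $\eta\in(0,1)$ there is $\kappa_1>0$, depending only on $\mu$ and $\eta$, such that the following holds whenever $\kappa\le\kappa_1$.*

*(a) For every plant, all $(M,\varepsilon)$-feasible states lie in $\mathcal C((1-\eta)\mathcal B)$.*

*(b) For every $v\notin(1+\eta)\mathcal B$, some plant has an $(M,\varepsilon)$-feasible state outside $\mathcal C(\{v\})$.*

*Proof.* Part (a) holds since all $\mathcal B$-valued sequences lie in $\mathcal D_M(\ln(1/\kappa))$.

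For (b), convexity of $I$ and $I(0)=0$ give $I(v)>(1+\eta)\ln(1/\kappa)/M$. With $N:=M-\lfloor\eta M/4\rfloor$, the left side of (8) for the constant sequence $v$ exceeds $(1+\eta/2)\ln(1/\kappa)$. Since $\max\{1,M-N\}\ge\eta M/8$ and $M\varepsilon\ge\kappa/e$, the right side is at most $\ln(1/\kappa)+\ln(8e/\eta)$. Hence (8) holds for small $\kappa$. ∎

### C. Discussion

*Largest gain over robust control:* Near the origin, $I(v)=\tfrac12v^\top\Sigma^{-1}v\,(1+o(1))$. For $1\ll\ln(1/\kappa)\ll M$, the set $\mathcal B$ is therefore asymptotically the covariance ellipsoid of radius

$$\sqrt{2\ln(1/\kappa)/M}.$$

For a scalar uniform disturbance in this regime, a controller satisfying (3) can tolerate at most $(1+o(1))\sqrt{3M/(2\ln(1/\kappa))}$ times the amplitude tolerated by robust control. Some plants attain this factor. The bound does not depend on the state dimension, on stability, or on the policy class.

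*Infeasibility certificates:* Failure of a particular SMPC design does not show that (3) is infeasible. By Theorem 1, emptiness of $\mathcal C(\mathcal W_\delta)$ for some $\delta>\kappa^{1/M}$ does show it, for all controllers. Impossibility results for robust control, such as [18], thus carry over to conditional chance constraints.

**Remark 2.** (Limitations) The results concern feasibility and do not compare costs. Sharpness refers to the worst case over plants, and the controllers in Theorems 2 and 3(b) use randomization. The constant $\kappa_0$ from the proof is small and has not been optimized. For a fixed distribution and $\kappa_0<\kappa<1$, Theorem 1 applies, but we do not determine the largest disturbance set.

## VI. Comparison with unconditional chance constraints

Throughout this section, $\mu$ is uniform on $\mathcal W=-\mathcal W$.

### A. Effect of the lag

Table I evaluates (5) for a scalar disturbance. For example, suppose that some controller achieves $\varepsilon=1\%$ with $M=2$. Then the same initial state admits a robust controller for 71% of the disturbance range. The threshold $\kappa=1$ is first exceeded at $M=5$ for $\varepsilon=10\%$, and at $M=38$ for $\varepsilon=1\%$.

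| | $M=1$ | $M=2$ | $M=3$ | $M=5$ | $M=10$ |
|---|---|---|---|---|---|
| $\varepsilon=10^{-1}$ | 0.80 | 0.10 | – | $\kappa>1$ | $\kappa>1$ |
| $\varepsilon=10^{-2}$ | 0.98 | 0.71 | 0.48 | 0.24 | 0.06 |
| $\varepsilon=10^{-3}$ | 0.99 | 0.91 | 0.76 | 0.52 | 0.25 |

*Table I: The bound $1-(2\kappa)^{1/M}$, rounded down. The dash marks $1/2<\kappa<1$.*

### B. Small violation probabilities

It is argued in [1] that IF-SMPC becomes more conservative than RS-MPC as $\varepsilon\to0$. The underlying specifications are ordered the other way, and the next result quantifies their difference.

**Theorem 4.** *Let $\mu$ be uniform on $\mathcal W=-\mathcal W$, and suppose $\mathcal C((1-\Delta)\mathcal W)=\emptyset$ for some $\Delta\in(0,1)$.*

*(a) If some state is $(M,\varepsilon)$-feasible with $M<\infty$, then $2\kappa\ge\Delta^{qM}$. In particular, $\varepsilon\ge\Delta^{qM}/(2eM)$.*

*(b) Let $A$ be Schur stable, let $0\in\mathcal U$, and let $\mathcal X$ contain the ball of radius $r>0$ around the origin. If $x_0$ is $(\infty,\varepsilon)$-feasible, then*

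$$\varepsilon\ge\exp\big(-C\Delta^{-1}\ln(2/\Delta)\big),$$

*where $C$ depends only on $A,B,D,\mathcal U,\mathcal W,r$, and a bound on $\|x_0\|$.*

*(c) The order of the exponent in (b) is attained. For $\Delta\le1/6$, the plant (6) with $\mathcal W=[-1,1]$, $H=1$, and $b=2-3\Delta$ satisfies these assumptions, and $x_0=(b-1,b)$ is $(\infty,\varepsilon)$-feasible with $\varepsilon=(5\Delta)^{\lfloor1/(6\Delta)\rfloor}$.*

The proof is given in Appendix C. For the plant in (c) with $\Delta=0.01$, every controller with $M=2$ has $\varepsilon\ge1.25\cdot10^{-5}$, whereas an unconditional risk below $2\cdot10^{-21}$ is achievable.

## VII. Conclusion

For linear systems with bounded i.i.d. disturbances and convex constraints, conditional chance constraints with small $M\varepsilon$ imply a robust guarantee, whichever controller is used. We determined the optimal distribution-free depth level and, as $\kappa\to0$, the largest disturbance set for each distribution. No such guarantee holds for all plants once $\kappa>1$. It remains open how a tractable SMPC scheme can exploit scheduled violations in this second regime.

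## Appendix

### A. Proof - Theorem 3(a)

Since $\eta$ is arbitrary, it suffices to prove the claim with $(1-\eta)^3$ in place of $1-\eta$. After a linear change of the disturbance coordinates, $\Sigma$ is the identity and $\|w\|\le L$ on $\mathcal W$. The expectation $\mathbb E_w$, the norms $\|\cdot\|_\alpha$, and densities of $w$ refer to $\mu$. All constants depend only on $\mu$ and $\eta$.

**Part I. Shifting the mean.**

**Lemma 2.** *There are constants $K\ge1$, $C_1$, and $\ell\ge K+1$ with the following property. Let $\alpha:=\ell/(\ell-1)$ and $J(v):=\min\{(1-\eta)I(v),K\}$. For each $v\in\mathcal W$ there is a probability density $f$ with*

$$\mathbb E_w[fw]=(1-\eta)^2v,\qquad\|f\|_\alpha\le e^{J(v)/\ell},\qquad\|f-1\|_\infty\le C_1\sqrt{J(v)}.$$

*Proof.* The origin is interior to $\mathcal W$, and $\nabla\Lambda$ is a homeomorphism from $\mathbb R^q$ onto the interior of $\mathcal W$ [19, Chap. 9]. The set $(1-\eta)^2\mathcal W$ is a compact subset of this interior. Hence $v_1:=(1-\eta)^2v=\nabla\Lambda(t)$ with $2L\|t\|\le K$, for a constant $K\ge1$.

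Let $f:=\exp(t^\top w-\Lambda(t))$. This density has mean $v_1$ and satisfies $|\ln f|\le2L\|t\|\le K$. We have $I(v_1)=\mathbb E_w[f\ln f]\le K$, and $I(v_1)\le(1-\eta)^2I(v)$ by convexity. Thus $I(v_1)\le J(v)$.

The Hessian of $\Lambda$ is the covariance of the tilted law. Its eigenvalues are at most $L^2$ everywhere, and at least $e^{-K}$ on the segment from $0$ to $t$. Taylor expansion at $t$ gives $I(v_1)\ge e^{-K}\|t\|^2/2$. Together with $\|f-1\|_\infty\le2Le^K\|t\|$, this proves the last bound.

A second Taylor expansion at $t$ gives

$$\ell\ln\|f\|_\alpha=\frac{\Lambda(\alpha t)-\alpha\Lambda(t)}{\alpha-1}\le I(v_1)+\frac{L^2\|t\|^2}{2(\ell-1)}\le\Big(1+\frac{L^2e^K}{\ell-1}\Big)I(v_1).$$

Choose $\ell\ge K+1$ so that the last factor is at most $1/(1-\eta)$. Then $\ell\ln\|f\|_\alpha\le(1-\eta)I(v)$. Finally, $\mathbb E_w[f^\alpha]\le\|f\|_\infty^{\alpha-1}$ gives $\ell\ln\|f\|_\alpha\le K$. ∎

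**Part II. One reweighting step.** For a constant $\beta\in(0,1)$ and $r\in[0,1]$, define

$$h(r):=(1-r)^{-1/2}-1,\qquad h_0:=(\eta\beta/12)^\ell,\qquad\psi(r):=(h(r)+h_0)^{1/\ell}.$$

Let $\bar\kappa\in(0,1)$ solve $h(\bar\kappa)=h_0$. The potential $\psi$ is increasing, with $\psi(\bar\kappa)\le\beta$ and $\psi(1)=\infty$.

**Lemma 3.** *The constant $\beta$ can be chosen so that the following holds. Let $v\in\mathcal W$, $\varrho\in[J(v),K+1]$, and $\zeta:=e^{-\varrho}$. Let $y$ be a random element independent of $w\sim\mu$. Let $r(y)\in[0,1)$ and $R(y,w)\in[0,1]$ be measurable, with*

$$\mathbb E[\psi(r)]\le\beta,\qquad s:=\mathbb E_w[R]\le\zeta r+(1-\zeta)\bar\kappa\quad\text{almost surely}.$$

*Then there is a measurable $G(y,w)\ge0$ that vanishes where $R=1$ and satisfies*

$$\mathbb E_w[G]=1,\qquad\mathbb E[Gw]=(1-\eta)^3v,\qquad\mathbb E[G\psi(R)]\le\beta.$$

*Proof.* Let $z:=\zeta^{1/\ell}$. Since $\varrho\le\ell$, we have $z\ge1/e$ and $1-z\ge\varrho/(2\ell)$.

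*Step 1: Contraction.* Convexity of $h$ gives $\psi(s)^\ell\le\zeta\psi(r)^\ell+2(1-\zeta)h_0$. The increment of the concave map $t\mapsto t^{1/\ell}$ caused by the last term is largest when $\psi(r)^\ell$ takes its minimal value $h_0$. Concavity also gives $(2-\zeta)^{1/\ell}\le2-z$. Hence

$$\psi(s)-z\psi(r)\le\big((2-\zeta)^{1/\ell}-z\big)h_0^{1/\ell}\le(1-z)\eta\beta/6.$$

It follows that

$$\mathbb E[\psi(s)]\le z\beta+(1-z)\eta\beta/6\le\beta.\tag{9}$$

Since $h(s)\ge s/2$, we have $\psi(s)\ge s/2$, and thus $\mathbb E[s]\le2\beta$.

*Step 2: Removing violations.* Define the density $\nu:=(1-R)/(1-s)$, which is a one-step Doob transform, and

$$m:=\mathbb E_w[\nu w],\qquad d:=1-\mathbb E_w[\sqrt\nu\,]\ge0,\qquad\bar d:=\mathbb E[d].$$

The Cauchy–Schwarz inequality applied to $\nu-1=(\sqrt\nu-1)(\sqrt\nu+1)$ bounds the bias:

$$\|m\|\le L\,\mathbb E_w|\nu-1|\le L\sqrt{8d}.\tag{10}$$

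By the definition of $h$, we have $\mathbb E_w[\nu h(R)]=(1+h(s))(1-d)-1$. Therefore

$$\mathbb E_w[\nu\psi(R)^\ell]=\psi(s)^\ell-(1+h(s))\,d.$$

Using concavity of $t^{1/\ell}$ and $\psi(s)^{\ell-1}\le1+h(s)$, we obtain

$$\big(\mathbb E_w[\nu\psi(R)^\ell]\big)^{1/\ell}\le\psi(s)-d/\ell.\tag{11}$$

*Step 3: The weights.* For a bounded probability density $g(w)$ that does not depend on $y$, let

$$G:=(1-R)\,g+\nu\,\mathbb E_w[gR].$$

This corresponds to drawing $w$ from $g$, accepting it with probability $1-R$, and redrawing from $\nu$ upon rejection. Clearly $\mathbb E_w[G]=1$, and $G=0$ where $R=1$. Furthermore, $\mathbb E_w[G\psi(R)]=\mathbb E_w[g\chi]$ with

$$\chi:=(1-R)\psi(R)+R\,\mathbb E_w[\nu\psi(R)].$$

Jensen's inequality gives

$$\mathbb E_w[\chi^\ell]\le\mathbb E_w[(1-R)\psi(R)^\ell]+s\,\mathbb E_w[\nu\psi(R)^\ell]=\mathbb E_w[\nu\psi(R)^\ell].$$

Hölder's inequality, (9), and (11) now yield

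$$\mathbb E[G\psi(R)]\le\|g\|_\alpha\,Y,\qquad Y:=z\beta+(1-z)\frac{\eta\beta}6-\frac{\bar d}\ell\in[0,\beta].\tag{12}$$

*Step 4: Correcting the mean.* Let $\phi(w):=\mathbb E_y[R\cdot(w-m)]$, where $\mathbb E_y$ averages over $y$. Then

$$\mathbb E[Gw]=\mathbb E_w[gw]-\mathbb E_w[g\phi].$$

By Step 1, $\mathbb E_w\|\phi\|\le2L\,\mathbb E[s]\le4L\beta$. Since $w$ has zero mean, $\mathbb E_w[Rw]=-(1-s)m$. Hence $\mathbb E_w[\phi]=-\mathbb E[m]$, and (10) gives $\|\mathbb E_w[\phi]\|\le L\sqrt{8\bar d}$.

With $f$ from Lemma 2, choose

$$g:=(1-\eta)f+\eta+\lambda^\top w.$$

Then $\mathbb E_w[g]=1$ and $\mathbb E_w[gw]=(1-\eta)^3v+\lambda$. The required mean is obtained if $\lambda=\mathbb E_w[g\phi]$, that is,

$$\lambda-\mathbb E_w[\phi w^\top]\lambda=\mathbb E_w[\phi]+(1-\eta)\mathbb E_w[(f-1)\phi].$$

If $8L^2\beta\le1$, the matrix $\mathbb E_w[\phi w^\top]$ has norm at most $1/2$. The equation then has a solution with

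$$\|\lambda\|\le2\|\mathbb E_w[\phi]\|+8LC_1\beta\sqrt\varrho.$$

Using both bounds on $\phi$ and $\varrho\le K+1$, there is a constant $C_2$, independent of $\beta$, with

$$\|\lambda\|\le C_2\beta,\qquad\|\lambda\|^2\le C_2(\bar d+\beta^2\varrho).\tag{13}$$

If $LC_2\beta\le\eta$, then $g\ge0$, so $g$ is a probability density.

*Step 5: The potential bound.* Since $\alpha\le2$ and $\|f\|_\alpha\le1/z$,

$$\|g\|_\alpha\le\frac{1-\eta}z+\sqrt{\eta^2+\|\lambda\|^2}\le a+\frac{\|\lambda\|^2}{2\eta},\qquad a:=\frac{1-\eta}z+\eta.$$

Here $1\le a\le e<3$ and $az=1-\eta(1-z)$. Inserting this into (12) and using (13) gives

$$\begin{aligned}\mathbb E[G\psi(R)]&\le\beta-\frac{\eta\beta(1-z)}2-\frac{\bar d}\ell+\frac{\beta\|\lambda\|^2}{2\eta}\\&\le\beta-\frac{\eta\beta\varrho}{4\ell}-\frac{\bar d}\ell+\frac{C_2\beta}{2\eta}\big(\bar d+\beta^2\varrho\big).\end{aligned}$$

This is at most $\beta$ if $C_2\beta\le\eta^2/(2\ell)$. The three conditions on $\beta$ involve only $\mu$ and $\eta$. ∎

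**Part III. The risk process.** Choose $\kappa_0\in(0,1)$ with $e\kappa_0^\eta\le\bar\kappa$, and let $\kappa\le\kappa_0$. Fix a controller satisfying (3), with closed-loop processes $x,u,w$.

Let $v\in\mathcal D_M(\ln(1/\kappa))$. Its entries lie in $\mathcal W$, since $I=\infty$ outside $\mathcal W$. Define $\varrho_k:=J(v(k))+1/M$ for $k\ge0$, and $\varrho_k:=0$ for $k<0$. Any $M$ consecutive values sum to at most $\bar\rho:=(1-\eta)\ln(1/\kappa)+1$, and

$$M\varepsilon e^{\bar\rho}\le e\kappa^\eta\le\bar\kappa.\tag{14}$$

For $t\in\mathbb I_{[k,k+M]}$, let

$$a_{k,t}:=\exp\Big(\bar\rho-\sum_{j=t-M}^{k-1}\varrho_j\Big)\in[1,e^{\bar\rho}],$$

and define

$$r_k:=\sum_{t=k}^{k+M-1}a_{k,t}\Pr[x(t)\notin\mathcal X\mid\mathcal F_k].$$

Then $r_0\le\bar\kappa$ by (14), and $r_k<1$ implies $x(k)\in\mathcal X$.

We have $a_{k+1,t}=e^{-\varrho_k}a_{k,t}$ for $t\in\mathbb I_{[k+1,k+M]}$. Hence both $r_k$ and $\tilde r_{k+1}:=e^{\varrho_k}r_{k+1}$ depend on $v$ only through $v(0),\dots,v(k-1)$. The tower property, (3), and (14) give

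$$\mathbb E[\tilde r_{k+1}\mid\mathcal F_k]\le r_k+\bar\kappa/M.\tag{15}$$

**Part IV. The robust controller.** We construct $\mathcal F_k$-measurable weights $\omega_k\ge0$, depending on $v$ only through $v(0),\dots,v(k-1)$, such that

$$\mathbb E[\omega_k]=1,\qquad\omega_k=0\text{ on }\{r_k\ge1\},\qquad\mathbb E[\omega_k\psi(r_k)]\le\beta.\tag{16}$$

For $k=0$, take $\omega_0=1$. Given $\omega_k$, consider the event

$$E_k:=\big\{\mathbb E[\tilde r_{k+1}\mid\mathcal G_k]\le r_k+\bar\kappa/M\big\}.$$

By (15), $\Pr[E_k\mid\mathcal F_k]>0$ almost surely. Define

$$\tilde\omega_k:=\frac{\omega_k\mathbf 1_{E_k}}{\Pr[E_k\mid\mathcal F_k]},\qquad\bar u(k):=\mathbb E[\tilde\omega_ku(k)],\qquad\bar x(k):=\mathbb E[\omega_kx(k)].$$

We have $\mathbb E[\tilde\omega_k\mid\mathcal F_k]=\omega_k$. The input $\bar u(k)$ lies in $\mathcal U$ and is a deterministic function of $v(0),\dots,v(k-1)$.

Let $y$ collect the variables generating $\mathcal G_k$. Under the probability measure with density $\tilde\omega_k$, the disturbance $w(k)$ still has law $\mu$ and is independent of $y$. Set $r:=r_k$, $R:=\min\{1,r_{k+1}\}$, and $\zeta:=e^{-\varrho_k}$. Since $e^{\varrho_k}-1\ge1/M$, on $E_k$ we have

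$$\mathbb E_w[R]\le\zeta(r_k+\bar\kappa/M)\le\zeta r_k+(1-\zeta)\bar\kappa.$$

Lemma 3, applied with $v(k)$ and $\varrho_k$, provides $G$. Then $\omega_{k+1}:=\tilde\omega_kG$ satisfies (16). Moreover, $\mathbb E[\omega_{k+1}\mid\mathcal G_k]=\tilde\omega_k$, and so

$$\bar x(k+1)=A\bar x(k)+B\bar u(k)+D(1-\eta)^3v(k),\qquad\bar x(0)=x_0.$$

Finally, $x(k)$ is bounded for each $k$ and lies in $\mathcal X$ wherever $\omega_k>0$. As $\mathcal X$ is closed and convex, $\bar x(k)\in\mathcal X$. The causal law $\bar u$ thus rejects $(1-\eta)^3\mathcal D_M(\ln(1/\kappa))$. ∎

### B. Proof - Theorem 3(b)

Let $N':=\max\{1,M-N\}$. By (8), there are vectors $\lambda_0,\dots,\lambda_{N-1}$ and a number $b$ with

$$\sum_{i<N}\Lambda(\lambda_i)+\ln\frac1{\varepsilon N'}\le b<\sum_{i<N}\lambda_i^\top v(t+i).$$

The variable $S:=\sum_{i<N}\lambda_i^\top w(t+i)$ satisfies $\Pr[S>b]\le\varepsilon N'$ by the Chernoff bound. Choose $H>0$ such that $S\le b+H$ for all disturbances in $\mathcal W$, and let $\mathcal U:=[0,H]$.

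The state of the plant stores the last $M$ inputs and disturbances in shift registers, initialized with zero. It also generates a signal $\sigma(k)$ that equals zero at $k=t+M$ and one otherwise. This signal is a constant state minus the output of an autonomous shift register, so the plant is of the form (2). The set $\mathcal X$ is given by

$$u(k-1)\le0,\qquad\sum_{i=0}^{N-1}\lambda_i^\top w(k-M+i)-\sum_{i=N}^{M-1}u(k-M+i)\le b+H\sigma(k).$$

The first constraint forces all inputs to zero. Under the sequence $v$, the second constraint then fails at time $t+M$. Hence $\{v\}$ is not rejectable.

It remains to verify (3). If $N=M$, apply $u=0$. The only possible violation occurs at time $t+M$, and its probability given $\mathcal F_t$ is $\Pr[S>b]\le\varepsilon$.

If $N<M$, draw a time uniformly from $\mathbb I_{[t+N,t+M-1]}$, independently of the disturbances. Apply $u=H$ at this time if $S>b$, and $u=0$ in all other cases. The second constraint always holds. The first can fail only at times $k\le t+M$, for which $\mathcal F_{k-M}\subseteq\mathcal F_t$ is independent of $S$ and of the drawn time. The conditional violation probability is at most $\Pr[S>b]/N'\le\varepsilon$. ∎

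### C. Proof - Theorem 4

**Part I. Claim (a).** If $2\kappa<\Delta^{qM}$, then (5) applies with $\theta=1-\Delta$. This contradicts $\mathcal C((1-\Delta)\mathcal W)=\emptyset$.

**Part II. Claim (b).** Let $\theta:=1-\Delta/2$ and $\delta:=\frac12(\Delta/2)^q$. A closed half-space containing $v\in\theta\mathcal W$ contains at least half of $v+(1-\theta)\mathcal W\subseteq\mathcal W$. Hence $\theta\mathcal W\subseteq\mathcal W_\delta$.

Suppose that $T\varepsilon<\delta^T$ for an integer $T\ge1$ specified below. Let $P_0$ be the indicator of the complement of $\mathcal X$, and

$$P_{j+1}(x):=\max\Big\{P_0(x),\ \min_{u\in\mathcal U}\mathbb E[P_j(Ax+Bu+Dw)]\Big\}.$$

By induction, $P_j$ bounds from below the probability of a violation within $j$ steps, under any controller. The union bound gives $P_T(x_0)\le T\varepsilon<\delta^T$.

Define $\mathcal S_j:=\{P_j<\delta^j\}\subseteq\mathcal X$. By Markov's inequality, each state in $\mathcal S_{j+1}$ has an input for which the successor misses $\mathcal S_j$ with probability below $\delta$. As in Theorem 1(a), $\overline{\mathrm{conv}}\,\mathcal S_{j+1}$ can be steered into $\overline{\mathrm{conv}}\,\mathcal S_j$ robustly for $\mathcal W_\delta$. We obtain a causal strategy from $x_0$ that satisfies the constraints for $T$ steps, for all disturbances in $\theta\mathcal W$.

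Given a sequence $v(k)\in\theta\mathcal W$, extended by zero to $k<0$, start a copy $(x^j,u^j)$ of this strategy from $x_0$ at every time $j>-T$. Let $\bar x(k)\in\mathcal X$ and $\bar u(k)\in\mathcal U$ be the averages over the copies $j\in\mathbb I_{[k-T+1,k]}$. Then

$$\bar x(k+1)=A\bar x(k)+B\bar u(k)+Dv(k)+\tfrac1T\big(x_0-x^{k-T+1}(k+1)\big).$$

Since $A$ is Schur stable and $\mathcal U,\mathcal W$ are bounded, all copies are bounded uniformly in $T$. By stability again, the true state driven by $\bar u$ and $v$ from $\bar x(0)$ stays within $C'/T$ of $\bar x(k)$, for a constant $C'>0$. It therefore stays in $(1+C'/(rT))\mathcal X$.

Now take $T:=\lceil2C'/(r\Delta)\rceil$, and divide states, inputs, and disturbances by $1+\Delta/2$. Since $0\in\mathcal U$ and $\theta/(1+\Delta/2)\ge1-\Delta$, this shows $\mathcal C((1-\Delta)\mathcal W)\ne\emptyset$, a contradiction. Hence $\varepsilon\ge\delta^T/T$, which gives the stated bound.

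**Part III. Claim (c).** Since $b<2(1-\Delta)$, the time-average property of (6) gives $\mathcal C((1-\Delta)\mathcal W)=\emptyset$. The assumptions in (b) hold with $r=1$.

Let $N:=\lfloor1/(6\Delta)\rfloor$ and use the controller (7) with $b_0=1-3\Delta$. Release at time $jN$, $j\ge1$, if the preceding $N$ disturbances sum to more than $Nb_0$. The input grows by at most $3\Delta$ per step.

We claim $u(jN)\le3\Delta N$ for all $j$. This is clear if $u$ vanishes at some time in $\mathbb I_{[(j-1)N+1,jN]}$. Otherwise there is no release at time $jN$, and (7) gives $u(jN)\le u((j-1)N)$. The claim follows by induction. Thus $u(k)\le6\Delta N\le1$ at all times.

A violation requires a release. The variables $1-w(i)$ are independent and uniform on $[0,2]$, so a release at a given time has probability at most

$$\Pr\Big[\sum_{i=1}^N(1-w(i))<3\Delta N\Big]\le\frac{(3\Delta N/2)^N}{N!}\le(5\Delta)^N.\qquad∎$$
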